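# Minimum Data Rate of Randomized Incremental Least Squares With Temporal Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how many bits per transmission are needed to compute the least squares (LS) estimate of $n$ parameters by temporal averaging. A token visits $N$ sensors in a uniform i.i.d. order. Each sensor modifies it by a time-invariant memoryless rule and averages the decoded tokens that it receives. The local information matrices lie between $\delta I$ and $I$, their mean is at least $\mu I$, and the limiting error may be at most $\varepsilon$. For $n\ge3$, $N\ge2$, $\mu\le1/64$, $\varepsilon\le1/4$ and $\delta$ at most a small multiple of $n^{-3}$, the minimum number of bits is shown to be
$$\min\{\,n\log(1/\delta),\ \log N,\ \log\log(1/\varepsilon)\,\},$$
up to absolute constant factors and an additive term polylogarithmic in $n$ and $1/\mu$. Exact estimation ($\varepsilon=0$) and locally unobservable sensors ($\delta=0$) are included. The lower bound allows nonlinear, randomized and sensor-dependent rules, and places no limit on the convergence time.

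**Keywords:** Distributed estimation, least squares, incremental algorithm, data rate, finite Markov chain.

## 1. INTRODUCTION

Communication is often the scarcest resource of a sensor network, and distributed estimators are judged by what they transmit. The consensus scheme of Xiao et al. [2005] computes the LS estimate by exchanging information matrices and inverting their average. You et al. [2014] showed that neither operation is necessary. A single vector in $\mathbb R^n$ is passed among randomly activated sensors and updated with a constant step size. It keeps oscillating, but its temporal average at every sensor converges to the exact LS estimate. Ravazzi et al. [2013] study the same mechanism in other network problems.

The purpose of You et al. [2014] was to lower the load of each transmission. It is natural to ask how far temporal averaging can lower it. The dimension of the message cannot settle this, since one real number can encode any amount of data, so we count bits. Quantization arguments cannot settle it either, since the average of a binary sequence can converge to any point of an interval.

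This paper answers the question in the parameter range stated in the abstract. There are three ways to save bits, and the best of them is optimal up to constant factors and a polylogarithmic additive term.

- If every sensor is observable by itself, with margin $\delta>0$, a randomly rounded version of the algorithm of You et al. is exact with $O(n\log(1/\delta))$ bits.
- If the sensors use their labels, exact estimation is possible with $2\log N$ bits plus a polylogarithmic term. This can be far fewer than $n$ bits.
- If an error $\varepsilon>0$ is tolerated, $\log\log(1/\varepsilon)+O(\log(n/\mu))$ bits suffice.

The main contribution is the converse. A small alphabet cannot reflect how much information a population of sensors has in every direction. We use this to construct a line of networks along which the LS estimate, continued beyond the physical range, has a pole at a point where the averaged token dynamics are still well defined. The limit of the temporal average cannot follow that pole.

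Earlier finite-rate results concern other models. Quantized incremental methods reach a neighborhood of the solution [Rabbat and Nowak 2005]. Exact consensus and LS over finite-rate links have been obtained with encoders that keep internal states and shrink their scale over time [Li et al. 2011, Lei et al. 2020]. Lower bounds for regression count the total communication [Vempala et al. 2020] or trade memory against samples [Sharan et al. 2019]. In finite-memory estimation, the answer is read from the current state instead of an average [Leighton and Rivest 1986, Wu et al. 2026]. Closest in spirit are Leighton and Rivest [1986], who derive lower bounds from the Markov chain tree theorem, and Mossel and Peres [2005], who relate finite automata to rational functions. To our knowledge, the minimum rate for LS by temporal averaging has not been determined before.

Section 2 defines the model. Section 3 gives the three algorithms. Section 4 states and proves the data rate theorem, Section 5 illustrates its regimes, and Section 6 concludes.

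## 2. PROBLEM FORMULATION

Sensor $i\in\mathcal V=\{1,\dots,N\}$ holds a measurement $y_i$ of $\theta\in\mathbb R^n$ and an observation matrix $H_i$, which may have any number of rows. Put
$$A_i=H_i^TH_i,\qquad b_i=H_i^Ty_i,\qquad \bar A=\frac1N\sum_iA_i,\qquad \bar b=\frac1N\sum_ib_i .$$
The LS estimate is $\widehat\theta^*=\bar A^{-1}\bar b$.

**Assumption 1.** For given $\delta\in[0,1]$ and $\mu\in(0,1]$,
$$\delta I\preceq A_i\preceq I,\qquad \|b_i\|\le1\quad(i\in\mathcal V),\qquad \bar A\succeq\mu I .$$
The activated sensors $s(0),s(1),\dots$ are i.i.d. and uniform on $\mathcal V$.

The case $\delta=0$ requires only joint observability, as in You et al. [2014]. A positive $\delta$ describes locally observable sensors or a ridge term.

A *scheme* has an alphabet $\mathcal X$ of $D<\infty$ symbols and a fixed initial symbol $x(0)$. Sensor $i$ has a stochastic matrix $K_i$ on $\mathcal X$ and a decoder $g_i:\mathcal X\to\mathbb R^n$. Both may depend arbitrarily on $i$, on $(H_i,y_i)$ and on the parameters of the problem, but not on time or on other sensors' data.

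At time $t$, sensor $s(t)$ receives $x(t)$, draws $x(t+1)$ from row $x(t)$ of $K_{s(t)}$, and passes it on. The estimate of sensor $i$ is
$$\widehat\theta_i(t)=\frac{1}{|\{k\le t:s(k)=i\}|}\sum_{k\le t:\,s(k)=i}g_i(x(k)).\tag{1}$$

The scheme has *accuracy* $\varepsilon\ge0$ if, for all data satisfying Assumption 1 and all $i$,
$$\Big\|\lim_{t\to\infty}\widehat\theta_i(t)-\widehat\theta^*\Big\|\le\varepsilon\quad\text{almost surely}.$$
It is *exact* if it has accuracy $0$.

Our aim is to find $R=R(n,N,\delta,\mu,\varepsilon)$, the least value of $\log D$ among schemes of accuracy $\varepsilon$. Throughout, $\log$ has base two and $\log(1/0)=\infty$.

## 3. FINITE-ALPHABET INCREMENTAL LS

We first replace the local average (1) by a global one.

**Lemma 2.** In every scheme, $x(t)$ is a Markov chain with transition matrix $N^{-1}\sum_iK_i$. Almost surely, $\widehat\theta_i(t)$ and $t^{-1}\sum_{k<t}g_i(x(k))$ converge to the same limit.

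**Proof.** The first claim holds because $s(k)$ is independent of the past. The global average converges by the ergodic theorem for finite chains. The terms $(1_{\{s(k)=i\}}-1/N)g_i(x(k))$ are bounded martingale differences, so their average tends to zero. Sensor $i$ is activated with limiting frequency $1/N$, and the second claim follows. ■

To *round* a number to a grid will mean to replace it by one of the two adjacent grid points, at random and without changing its mean. Vectors are rounded coordinatewise.

**Lemma 3.** If $\delta>0$, there is an exact scheme with $\log D\le n\log(13/\delta)$. It does not use $N$ or the sensor labels.

**Proof.** Use the iteration of You et al. [2014] with unit step size. Start at $x(0)=0$, and let $x(t+1)$ be the rounding of
$$x(t)+b_{s(t)}-A_{s(t)}x(t)$$
to the grid $n^{-1/2}\mathbb Z^n$. Take $g_i(x)=x$.

Rounding moves a vector by at most $1$. The ball of radius $2/\delta$ is therefore invariant, because $(1-\delta)(2/\delta)+2=2/\delta$. By a volume comparison, it contains at most $(3\sqrt{2\pi e}/\delta)^n\le(13/\delta)^n$ grid points.

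The terms $x(t+1)-x(t)+\bar Ax(t)-\bar b$ are bounded martingale differences. Averaging them shows that $t^{-1}\sum_{k<t}x(k)\to\widehat\theta^*$ almost surely, and Lemma 2 applies. ■

**Lemma 4.** If $0<\varepsilon\le1/4$, there is a scheme of accuracy $\varepsilon$ with
$$\log D\le\log\log(1/\varepsilon)+\log(4n/\mu^2).$$
It does not use $N$ or the sensor labels.

**Proof.** Let $T=\lceil\mu^{-1}\ln(1/(\mu\varepsilon))\rceil$. A symbol is a pair $(l,u)$, where $0\le l<T$ and $u\in\{\pm e_1,\dots,\pm e_n\}$. Every vector of $\ell_1$ norm at most one is the mean of a random such $u$.

If $l<T-1$, sensor $i$ sends $(l+1,u')$, where $u'$ has mean $(I-A_i)u/\sqrt n$. If $l=T-1$, it sends $(0,u')$, where $u'$ has mean $b_i/\sqrt n$ and is drawn independently of $u$. The decoder is $g_i(l,u)=Tn^{(l+1)/2}u$.

After the first reset, the cycles of length $T$ are i.i.d. At level $l$, the mean of $u$ is $n^{-(l+1)/2}(I-\bar A)^l\bar b$. Hence the estimates converge to $\sum_{l<T}(I-\bar A)^l\bar b$, which is within $(1-\mu)^T/\mu\le\varepsilon$ of $\widehat\theta^*$. Finally, $D=2nT\le4n\mu^{-2}\ln(1/\varepsilon)$. ■

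The third scheme is exact although its token need not have room for a vector. Define
$$h=\big\lceil\log(\mu^{-1}\ln(4n))\big\rceil .$$

**Lemma 5.** For $n\ge2$, there is an exact scheme with $\log D\le2\log N+Ch^2\log n$, where $C$ is an absolute constant. It remains exact if $s(t)$ is any irreducible Markov chain on $\mathcal V$, independent of the sensors' random draws.

**Proof.** Put $n'=n+1$ and
$$G_i=\begin{bmatrix}I-A_i&\mu b_i\\0&1\end{bmatrix},\qquad G=\frac1N\sum_iG_i .$$
All entries of all powers of $G$ have magnitude at most one. With $B=(I-\bar A)^{2^h}$,
$$G^{2^h}=\begin{bmatrix}B&\mu(I-B)\widehat\theta^*\\0&1\end{bmatrix},\qquad\|B\|\le\frac1{4n}.$$

Let $\gamma=(4n')^{-h-2}$ and $\gamma_l=2\gamma(4n')^l$, so that $\gamma_h\le1/(4n)$. For $0\le l\le h$ we construct a procedure $E_l(j,k)$. Its output lies in $\gamma\mathbb Z$, has mean $(G^{2^l})_{jk}$, and is always within $\gamma_l$ of that mean.

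- In $E_0(j,k)$, the token waits for sensors $1,\dots,N$ in turn, and any other sensor forwards it unchanged. Sensor $i$ adds to an accumulator the rounding of $(G_i)_{jk}/N$ to $(\gamma/N)\mathbb Z$. The total is then rounded to $\gamma\mathbb Z$. The error is at most $2\gamma$.
- In $E_{l+1}(j,k)$, for $m=1,\dots,n'$, the token calls $E_l(j,m)$ and $E_l(m,k)$, rounds their product to $\gamma\mathbb Z$, and adds it to an accumulator. The calls are independent, so the output is unbiased. The error is at most $n'(2\gamma_l+\gamma_l^2+\gamma)\le\gamma_{l+1}$.

The scheme runs in rounds. Throughout a round the token stores a vector $u=\pm4ne_k$, and every sensor decodes it as $u/\mu$. The token draws $j$ uniformly from $\{1,\dots,n\}$ and computes
$$w=E_h(j,k)\,u_k+E_h(j,n').$$
Since $|w|\le4$, it can draw the next vector $u'=\pm4ne_j$ with conditional mean $nwe_j$. The vectors $u^{(r)}$ of successive rounds thus form a Markov chain with
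$$\mathbb E\big[u^{(r+1)}-\mu\widehat\theta^*\,\big|\,u^{(r)}\big]=B\big(u^{(r)}-\mu\widehat\theta^*\big).\tag{2}$$

The token carries a stack of depth $h$. Each level holds a bounded number of indices and two numbers in $\gamma\mathbb Z\cap[-5n',5n']$, which takes $O(h\log n)$ bits. The counter and accumulator of $E_0$ take $2\log N+O(h\log n)$ bits. This proves the bound on $D$.

Every round makes the same number of calls to $E_0$. The number $T_r\ge1$ of activations of sensor $i$ in round $r$ therefore depends only on the activation process. The sequence $(T_r)$ is independent of $(u^{(r)})$, and it has bounded second moments because a round lasts for a fixed number of hitting times. By (2),
$$\mathbb E\Big\|\sum_{r\le p}T_r\big(u^{(r)}-\mu\widehat\theta^*\big)\Big\|^2=O(p).$$
So the estimate at the end of round $p$ tends to $\widehat\theta^*$ in probability. The estimate also converges almost surely, since $(s(t),x(t))$ is a finite Markov chain. Its limit is therefore $\widehat\theta^*$. ■

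**Remark 6.** (a) Lemma 4 adapts the von Neumann–Ulam method [Forsythe and Leibler 1950]. Lemma 5 combines that method with small-space repeated squaring [Savitch 1970].

(b) By its last assertion, Lemma 5 applies to a random walk on any connected communication graph.

(c) The schemes of Lemmas 4 and 5 can converge very slowly. They save bits per transmission, and no claim is made about total communication.

## 4. DATA RATE ANALYSIS

The main result shows that the three schemes cannot be substantially improved.

**Theorem 7.** There are absolute constants $c,C,\delta_0>0$ with the following property. Let
$$n\ge3,\quad N\ge2,\quad0\le\delta\le\delta_0n^{-3},\quad0<\mu\le1/64,\quad0\le\varepsilon\le1/4,$$
and put $\Phi=\min\{n\log(1/\delta),\ \log N,\ \log\log(1/\varepsilon)\}$. Under Assumption 1,

(a) $R\le2\Phi+Ch^2\log n$;

(b) $R\ge c\,(\Phi+\log n)$.

**Remark 8.** Part (b) assumes no continuity of the rules, no bound on the decoders and no irreducibility of the token chain. It does require that the estimate be the average (1). If the sensors could invert a matrix, they could average randomly selected, randomly rounded entries of $(A_i,b_i)$ and use $O(\log n)$ bits. That would restore the matrix computation which temporal averaging was meant to avoid.

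**Example 9.** The growth of $R$ with $1/\delta$ is not explained by the range of the iterates. Let $n=1$ and $\delta>0$, and take the alphabet $\{\pm1/\delta\}$. Since $|(1-A_i)x+b_i|\le1/\delta$, the iteration of Lemma 3 can be rounded to these two symbols. One bit is then exact for all $\delta>0$ and all $N$. For diagonal $A_i$, $n$ bits suffice in the same way. The lower bound comes from the many directions in which sensors can be informative.

The proof of Theorem 7 uses five lemmas, of which the first two are known.

**Lemma 10.** (Markov chain tree theorem [Leighton and Rivest 1983, Chebotarev and Agaev 2002]) Let $K$ be a finite stochastic matrix, and consider the arcs $e=(x,x')$ with $x\ne x'$ and $K_e>0$. Call a set of these arcs a forest if it has no cycle and at most one arc leaving each state. Let $\mathcal F$ consist of the forests with the largest number of arcs. Then
$$\lim_{t\to\infty}\frac1t\sum_{k<t}(K^k)_{xx'}=\frac{\sum_{F\in\mathcal F(x,x')}\prod_{e\in F}K_e}{\sum_{F\in\mathcal F}\prod_{e\in F}K_e},$$
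where $\mathcal F(x,x')$ consists of those $F\in\mathcal F$ in which the path from $x$ ends at $x'$.

**Lemma 11.** ([Chatterjee 2007, Proposition 1.1]) Let $X=\sum_ia_{i\pi(i)}$, where $a_{ij}\in[0,1]$ and $\pi$ is a uniformly random permutation. Then, for $z>0$,
$$\mathbb P\{|X-\mathbb EX|\ge z\}\le2\exp\Big(-\frac{z^2}{4\mathbb EX+2z}\Big).$$

**Lemma 12.** A polynomial of degree at most $r\le D$ that is bounded by one on $\{0,1/D,\dots,1\}$ is bounded by $22^r$ on $[-1,1]$.

**Proof.** For $r\ge1$, interpolate at $r+1$ grid points with spacing $\Delta=\lfloor D/r\rfloor/D\ge1/(2r)$. Lagrange's formula gives the bound
$$\sum_{j=0}^r\frac{2^r}{\Delta^rj!(r-j)!}\le\frac{(8r)^r}{r!}\le22^r.\qquad■$$

Write $\mathcal A_\kappa=\{A:\kappa^{-1}I\preceq A\preceq I\}$. The next lemma is a nonnegative rank bound, of the kind used for polyhedral approximation of semidefinite sets [Braun et al. 2015, Fawzi 2021]. Its proof follows the information-theoretic method for set disjointness [Razborov 1992, Bar-Yossef et al. 2004, Braverman and Moitra 2013]. We use the conditioning of Barak et al. [2013], applied to the digits of the coordinates.

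**Lemma 13.** There are absolute constants $c_1>0$ and $C_1>1$ such that, for $n\ge3$ and $\kappa\ge C_1n^2$, there are finite sets $\mathcal P\subset\mathbb R^n\setminus\{0\}$ and $\mathcal A\subset\mathcal A_\kappa$ with the following property. If nonnegative functions $f_j,k_j$ satisfy
$$p^TAp\le\sum_{j=1}^Mf_j(p)k_j(A)\le213\,p^TAp\qquad(p\in\mathcal P,\ A\in\mathcal A),\tag{3}$$
then $M+1\ge(\kappa/n^2)^{c_1n}$.

**Proof.** Put $C_0=213$, $w=10^{-5}$, $q=w^{-2}$, $C_1=(55q^3)^2$ and $d=n-2$. Let $L$ be the largest integer with $55n^2q^{2L+1}\le\kappa$. Then $L\ge1$ and
$$dL\ge\frac{n\ln(\kappa/n^2)}{12\ln q}.\tag{4}$$
Put $W=dq^L$. All scalar variables $\xi,\eta,\rho,\sigma,\sigma'$ below lie in the grid $q^{-L}\mathbb Z$.

*The sets.* For $u,v\in\{0,1\}^{d\times L}$ and $\xi,\eta\in[-5W,5W]$, define vectors in $\mathbb R^n$ by
$$p=\Big(\big(d^{-1/2}\textstyle\sum_{l=1}^Lu_{il}q^{-l}\big)_{i\le d},\ \dfrac{\xi}{5W},\ 1\Big),\qquad a=\Big(\big(d^{1/2}\textstyle\sum_{l=1}^Lv_{il}q^{l}\big)_{i\le d},\ 5W,\ \eta\Big).$$
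Then $1\le\|p\|^2\le3$ and $\|a\|^2\le54W^2$. Let $\mathcal P$ consist of these $p$, and let $\mathcal A$ consist of the matrices $A=(I+qaa^T)/\kappa$. They belong to $\mathcal A_\kappa$ by the choice of $L$. We have
$$z:=p^Ta=\beta(u,v)+\xi+\eta,\qquad\beta(u,v)=\sum_{i,l,l'}u_{il}v_{il'}q^{l'-l}\in[0,W].$$

After multiplying each $f_j$ by $\kappa$, the sum in (3) lies between $\|p\|^2+qz^2$ and $C_0$ times this quantity. To each pair $(p,A)$ with $|z|\le1$ we can therefore attach a random label $J\in\{0,\dots,M\}$ with
$$\mathbb P\{J=j\}=\frac{f_j(p)k_j(A)}{2C_0q},\qquad1\le j\le M .$$

*A random pair.* Order the $dL$ positions $(i,l)$ lexicographically. A subscript such as $u_{<r}$ means that the entries at the other positions are set to zero. Choose independently and uniformly a position $r$, the entries of $u$ and $v$ outside $r$, and grid points $\rho\in[0,W)$ and $\sigma,\sigma'\in[0,w)$. For each of the four values of $(u_r,v_r)$, set
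$$\xi=\rho-\beta(u_{\ge r},v_{>r})+\sigma,\qquad\eta=-\rho-\beta(u_{<r},v)+\sigma'-1 .$$
Both lie in $[-3W,3W]$. The remaining part of $\beta$ is $\beta(u_{\ge r},v_{\le r})=u_rv_r+\zeta$, where $\zeta$ is a grid point with
$$0\le\zeta\le(1-1/q)^{-2}-1\le3w^2 .$$
Consequently
$$z=u_rv_r-1+\zeta+\sigma+\sigma',\qquad0\le\zeta+\sigma+\sigma'\le3w.\tag{5}$$

Condition on $\omega=(r,u_{<r},v_{>r},\rho)$. Then $p$ depends only on $(u_r,u_{>r},\sigma)$, and $A$ depends only on $(v_r,v_{<r},\sigma')$. So for $j\ge1$, the conditional probability of $J=j$ when $(u_r,v_r)=(\alpha,\alpha')$ factors as
$$P_j^{\alpha\alpha'}=\varphi_j^\alpha\psi_j^{\alpha'},\qquad\varphi_j^\alpha,\psi_j^{\alpha'}\ge0 .$$
Since $P_j^{11}\ge\min(\varphi_j^0,\varphi_j^1)\min(\psi_j^0,\psi_j^1)$, it follows that
$$P_j^{11}\ge P_j^{00}-|P_j^{10}-P_j^{00}|-|P_j^{01}-P_j^{00}|.$$
By (5), $\sum_{j\ge1}P_j^{00}\ge1/(8C_0)$ and $\sum_{j\ge1}P_j^{11}\le6w^2$. Hence
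$$\mathbb E\|P^{10}-P^{00}\|_1+\mathbb E\|P^{01}-P^{00}\|_1\ge\frac1{8C_0}-6w^2.\tag{6}$$

*An upper bound for (6).* Take $v_r=0$, and condition also on $(v_{<r},\sigma')$. By convexity, this can only increase the first term. Now $(v,\eta,\sigma')$ is fixed, and $p$ is determined by $u$ and $z$. Deleting $\zeta$ from (5) shifts the uniform variable $\sigma$ by at most $3w^2$. This changes each of the two laws of $J$ by at most $6w$ in $\ell_1$.

After the deletion, those laws are conditional laws, given $u_{\le r}$, in the following experiment: draw $u$ and $\sigma$ uniformly, set
$$z=-1+\sigma+\sigma',\qquad\xi=z-\eta-\beta(u,v),$$
and draw $J$. This experiment does not involve $r$. It is defined for every $(v,\eta,\sigma')$ with $|\eta|\le3W$, since then $|\xi|\le5W$.

Let $\Delta_r$ be the $\ell_1$ distance between the laws of $J$ given $(u_{<r},u_r=0)$ and given $(u_{<r},u_r=1)$. For each fixed $(v,\eta,\sigma')$, Pinsker's inequality and the chain rule for mutual information give
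$$\frac18\sum_r\mathbb E_u\Delta_r^2\le\sum_r\mathrm I(J;u_r\mid u_{<r})\le\ln(M+1).$$

For the random pair above, the law of $(r,u_{<r},v,\sigma',\eta)$ is at most $14$ times the law in which $v$ and $\eta\in[-3W,3W]$ are uniform and independent of the rest. The condition $v_r=0$ contributes a factor $2$, and the range of $\rho$ contributes at most $7$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|P^{10}-P^{00}\|_1\le12w+14\sqrt{8\ln(M+1)/(dL)}.$$

The second term of (6) obeys the same bound. For it, take $u_r=0$, fix $(u,\xi,\sigma)$, absorb $\zeta$ into $\sigma'$, and apply the chain rule to $v$ in reverse order.

Since $1/(8C_0)-6w^2-24w>3\cdot10^{-4}$, inequality (6) shows that $\ln(M+1)$ is at least an absolute positive multiple of $dL$. Now use (4). ■

For a finite measure or multiset $\nu$ of matrices, let $\nu(k)$ denote the sum of $k$ with respect to $\nu$. The next lemma gives two sensor populations. Passing from the first to the second at most doubles each of $M$ given statistics, but more than doubles the information in some direction.

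**Lemma 14.** Let $n\ge3$, $\kappa\ge C_1n^2$ and $M+2<(\kappa/n^2)^{c_1n}$. Let $k_1,\dots,k_M$ be nonnegative functions on $\mathcal A_\kappa$, and let $Q\ge8(M+2)\kappa$ be a multiple of $8$. Then there are a unit vector $p$ and multisets $\nu_0,\nu_1$ of $Q$ matrices from $\mathcal A_\kappa$, each with at least $Q/8$ copies of $I$, such that
$$\nu_1(k_j)\le2\nu_0(k_j)\quad(1\le j\le M),\qquad\nu_1(S)-2\nu_0(S)\ge24Q/\kappa,\tag{7}$$
where $S(A)=p^TAp$.

**Proof.** Add the function $k_0=1$. By Lemma 13, for some $p\in\mathcal P$ no nonnegative combination of $k_0,\dots,k_M$ lies between $S$ and $213S$ on $\mathcal A$. Normalize $p$, so that $1/\kappa\le S\le1$.

By Farkas' lemma, there are nonnegative measures $\pi_0,\pi_1$ on $\mathcal A$ with
$$\pi_1(k_j)\le\pi_0(k_j)\quad(0\le j\le M),\qquad\pi_1(S)>213\,\pi_0(S).$$
By Carathéodory's theorem, each may be taken to have at most $M+2$ atoms. The case $j=0$ shows that $\pi_0\ne0$. Scale both measures so that $\pi_0$ has mass $Q/8$. Then $\pi_1$ has mass at most $Q/8$, and $\pi_0(S)\ge Q/(8\kappa)\ge M+2$.

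Form $\nu_0$ by taking the ceiling of each weight of $\pi_0$ and adding $Q/8$ copies of $I$. Form $\nu_1$ by taking the floor of each weight of $\pi_1$ and adding $Q/4$ copies of $I$. Fill both to size $Q$ with copies of $I/\kappa$. At least $Q/2$ such copies are added to $\nu_0$, so the first part of (7) follows by comparing the three groups separately. For the second part,
$$\nu_1(S)-2\nu_0(S)\ge211\,\pi_0(S)-3(M+2)-\frac{2Q}\kappa\ge(211-3-16)\frac Q{8\kappa}=\frac{24Q}{\kappa}.\qquad■$$

**Proof of Theorem 7:**

(a) Take $\delta_0=(2C_1)^{-3/2}$, which is less than $1/13$. Use Lemma 3, 4 or 5 according to which term attains $\Phi$.

(b) Fix a scheme with $D$ symbols and accuracy $\varepsilon$. Giving a sensor the pair $(A,b)$, with $A$ positive definite, will mean $H_i=A^{1/2}$ and $y_i=A^{-1/2}b$. We write its transition matrix as $K_i(A,b)$. Only the estimate of sensor 1 is used.

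*Step 1: Reduction.* Give sensor 1 the pair $(I,0)$ and all others the pair $(I,b)$. As $b$ varies, $\widehat\theta^*$ fills a ball of radius at least $1/2$. The estimate stays in the convex hull of the $D$ values of $g_1$. If $D\le n$, this hull lies in a hyperplane, which contradicts $\varepsilon\le1/4$. Thus $D>n$.

Define
$$\kappa=\big\lceil C_1n^2D^{2/(c_1n)}\big\rceil,\qquad\Lambda=(4000\kappa D^2)^2 .$$
Then $D^2<(\kappa/n^2)^{c_1n}$. Since $D>n\ge3$, both $\kappa$ and $\Lambda$ are bounded by absolute powers of $D$. We shall prove that
$$\delta\le1/\kappa\ \text{ and }\ N\ge\kappa\Lambda D^2\quad\Longrightarrow\quad\varepsilon\ge(132\kappa)^{-D}/128.\tag{8}$$

This implies (b), as follows.

- If $\delta>1/\kappa$, then $1/\delta<2C_1n^2D^{2/(c_1n)}$. Since $2C_1n^2\le\delta^{-2/3}$, we get $\log D\ge(c_1/6)\,n\log(1/\delta)$.
- If $N<\kappa\Lambda D^2$, then $\log N=O(\log D)$.
- Otherwise (8) gives $\log\log(1/\varepsilon)=O(\log D)$.

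In every case $\Phi+\log n=O(\log D)$. From now on, assume the two hypotheses of (8).

*Step 2: Removing influential sensors.* Go through the $D(D-1)$ arcs $e$ between distinct symbols. For each, select from the unused sensors among $2,\dots,N$ the $\Lambda$ sensors with the largest values of
$$w_i(e)=\sup_{A\in\mathcal A_\kappa}K_i(A,0)_e .$$
Give each selected sensor a pair $(A,0)$, with $A\in\mathcal A_\kappa$, that attains at least half of its supremum. Call these sensors *anchors*. There are at most $\Lambda D^2\le N/\kappa$ of them.

Put $Q=8\lfloor N/(32D)\rfloor$, so that $N/8\le DQ\le N/4$ and $Q\ge8D^2\kappa$. Choose $DQ$ further sensors, other than sensor 1, and call them *free*. The remaining sensors, which include sensor 1, are *drivers*. There are at least $N/2$ drivers. Each receives $(I/\kappa,b)$, for a unit vector $b$ to be chosen.

The free sensors will receive pairs $(A_i,0)$ with $A_i\in\mathcal A_\kappa$. Write
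$$W_e=\sum_{i\in\mathcal V}(K_i)_e=\beta_e+X_e,$$
where $X_e$ is the contribution of the free sensors. By the choice of anchors, each free sensor contributes at most $2\beta_e/\Lambda$, whatever $b$ is. In particular, $W_e>0$ if and only if $\beta_e>0$. Thus the graph of the token chain does not depend on the free sensors' data.

*Step 3: A line of networks.* Apply Lemma 14 to the functions
$$k_e(A)=\frac1{DQ}\sum_{i\text{ free}}K_i(A,0)_e .$$
This is allowed because $D(D-1)+2\le D^2$.

For $\tau$ in the grid $\Gamma=\{0,1/D,\dots,1\}$, assign the multiset $D(1-\tau)\nu_0+D\tau\nu_1$ to the free sensors in a uniformly random order. The matrix $\Sigma(\tau)=\sum_iA_i$ is deterministic and affine in $\tau$. Counting the copies of $I$ gives
$$(N/64)I\preceq\Sigma(\tau)\preceq NI\qquad(\tau\in\Gamma).$$
So all these networks satisfy Assumption 1.

The anchors and drivers contribute at most $2N/\kappa$ to $p^T\Sigma(\tau)p$. By (7),
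$$p^T\big(\Sigma(1)-2\Sigma(0)\big)p\ge\frac{24DQ-2N}\kappa\ge\frac N\kappa\ge\frac{p^T\Sigma(0)p}\kappa .$$
Taking the largest generalized eigenvalue, we obtain a unit vector $v$ with
$$\Sigma(1)v=(1+\lambda)\Sigma(0)v,\qquad1+1/\kappa\le\lambda\le63 .$$
Choose $b=\Sigma(0)v/\|\Sigma(0)v\|$. Since $\Sigma(\tau)v=(1+\lambda\tau)\Sigma(0)v$,
$$v^T\widehat\theta^*=\frac{a_*}{1+\lambda\tau},\qquad a_*=\frac{\text{number of drivers}}{\|\Sigma(0)v\|}\ge\frac12.\tag{9}$$
This function has a pole at $\tau_*=-1/\lambda\in(-1,0)$, and $1+\tau_*\ge1/(2\kappa)$.

*Step 4: Polynomials.* Write $W_F=\prod_{e\in F}W_e$. By Lemmas 2 and 10, for each assignment the expected limit of $v^T\widehat\theta_1(t)$ equals
$$\frac{\sum_{F\in\mathcal F}g_FW_F}{\sum_{F\in\mathcal F}W_F}.$$
Here $g_F$ is the value of $v^Tg_1$ at the end of the path from $x(0)$ in $F$. Neither $\mathcal F$ nor $g_F$ depends on $\tau$ or on the assignment, and $|F|\le D-1$.

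From now on, $\mathbb E$ averages over the random order. We use symmetrization, as in Minsky and Papert [1969]. The probability that $j$ specified free sensors receive specified matrices is a product of falling factorials of the multiplicities, divided by a constant. It is therefore a polynomial in $\tau$ of degree at most $j$. Hence
$$U(\tau)=\mathbb E\sum_Fg_FW_F,\qquad Z(\tau)=\mathbb E\sum_FW_F$$
agree on $\Gamma$ with polynomials of degree at most $D-1$. We use these polynomials to define them for all real $\tau$.

Let $P(\tau)=(1+\lambda\tau)U(\tau)-a_*Z(\tau)$, which has degree at most $D$. Clear the denominators in the accuracy requirement, using (9), and then take expectations. This gives
$$|P(\tau)|\le64\,\varepsilon Z(\tau)\quad(\tau\in\Gamma),\qquad P(\tau_*)=-a_*Z(\tau_*).\tag{10}$$

*Step 5: The denominator at the pole.* Consider only the arcs with $\beta_e>0$. Let
$$\ell_e(\tau)=\mathbb EW_e=\beta_e+D(1-\tau)\nu_0(k_e)+D\tau\nu_1(k_e),\qquad\ell_e=\ell_e(0).$$
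By (7),
$$\ell_e(\tau)\le2\ell_e\quad(\tau\in\Gamma),\qquad\ell_e(\tau_*)\ge(1+\tau_*)\ell_e\ge\frac{\ell_e}{2\kappa}.\tag{11}$$

For $\tau\in\Gamma$, put $Y_e=W_e-\ell_e(\tau)$. Each summand of $X_e$ is at most $2\ell_e/\Lambda$, and $\mathbb EX_e\le2\ell_e$. Lemma 11 yields
$$\mathbb P\big\{\sqrt\Lambda\,|Y_e|\ge z\ell_e\big\}\le2\exp\Big(-\frac{z^2}{16+4z}\Big)\le2\exp(1-z/4).$$
Integrating this tail gives $(\mathbb E|Y_e|^r)^{1/r}\le22r\ell_e/\sqrt\Lambda$ for all integers $r\ge1$.

For $E\subseteq F$, the function $m_E(\tau)=\mathbb E\prod_{e\in E}Y_e$ is a polynomial of degree at most $|E|$, as in Step 4. Bound it on $\Gamma$ by Hölder's inequality, and then apply Lemma 12. For $\tau\in[-1,1]$ this gives
$$|m_E(\tau)|\le\prod_{e\in E}\frac{484D\ell_e}{\sqrt\Lambda}\le\prod_{e\in E}\frac{\ell_e}{8\kappa D}.\tag{12}$$

The identity
$$Z(\tau)=\sum_{F\in\mathcal F}\ \sum_{E\subseteq F}m_E(\tau)\prod_{e\in F\setminus E}\ell_e(\tau)$$
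holds on $\Gamma$, and hence for all $\tau$. Put $Z_0=\sum_F\prod_{e\in F}\ell_e>0$. By (11) and (12),
$$Z(\tau)\le3^DZ_0\qquad(\tau\in\Gamma).$$
At the pole, the same inequalities give $|m_E(\tau_*)|\le\prod_{e\in E}\ell_e(\tau_*)/(4D)$. Separating the term $E=\emptyset$, we find
$$Z(\tau_*)\ge\Big(2-\big(1+\tfrac1{4D}\big)^D\Big)\sum_F\prod_{e\in F}\ell_e(\tau_*)\ge(2\kappa)^{-D}Z_0 .$$

Finally, apply Lemma 12 to $P$. By (9) and (10),
$$\tfrac12(2\kappa)^{-D}Z_0\le|P(\tau_*)|\le22^D\cdot64\,\varepsilon\cdot3^DZ_0 .$$
This proves (8), and with it the theorem. ■

## 5. ILLUSTRATION

A lower bound over all schemes cannot be tested by simulation. We instead read off three consequences, each under the hypotheses of Theorem 7.

*Joint observability.* Let $\delta=\varepsilon=0$, with $n$ and $\mu$ fixed. Then $R=\Theta(\log N)$ as $N\to\infty$. The real-valued algorithm of You et al. uses the same message format for every network size, but no finite alphabet is exact for every size.

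*Local observability.* Let $\delta>0$ and $\varepsilon=0$. For $N\ge\delta^{-n}$, Lemma 3 and Theorem 7(b) give $R=\Theta(n\log(1/\delta))$. The rounded algorithm of You et al. is therefore optimal, up to a constant factor in bits, among exact schemes whose alphabet does not grow with the network.

*Moderate network size.* Let $\mu$ be fixed and let $N$ be at most a fixed power of $n$. Then
$$c\log n\le R=O\big(\log n\,(\log\log n)^2\big),$$
even for $\delta=\varepsilon=0$. Every sensor recovers all $n$ coordinates exactly in the limit, from messages much shorter than $n$ bits.

## 6. CONCLUSION

We have determined the number of bits per transmission that memoryless sensors need to compute the LS estimate by temporal averaging, up to constant factors and a polylogarithmic additive term, in the range of Theorem 7. It is the smallest of three quantities, set by local observability, network size and accuracy.

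The lower bound does not cover sensors that are individually well conditioned, that is, $\delta>\delta_0n^{-3}$. In particular, we do not know whether exact estimation on arbitrarily large networks needs $\Omega(n)$ bits when $\delta$ is a fixed constant. The tradeoff between the rate and the convergence time is also left open.
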